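# Elementary shortest path with acceleration constraints: the price of forbidding loops and the exact approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bounded Acceleration Shortest Path problem (BASP), a vehicle has to cross a graph in minimum time, from rest to rest. Each arc has a constant speed limit and constant acceleration and deceleration bounds. The fastest route may contain loops, which serve to gain or shed speed. We ask how much time is lost by forbidding loops, and how well the fastest elementary path can be approximated. When the acceleration and deceleration bounds range over two given intervals, we compute in closed form the worst-case ratio between the optimal times without and with loops. If both bounds vary by a factor $\rho$, this ratio is $\rho/\sqrt{2\rho-1}$. We then prove that, for every set of admissible pairs of rational bounds, the worst-case ratio is also the approximation threshold of the elementary problem. Every larger factor can be achieved in polynomial time. No smaller factor can, unless P = NP, even if all arcs are two-way.

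**Keywords** Elementary shortest path · Speed planning · Complexity · Approximation algorithms

## 1 Introduction

In the Shortest Path Problem (SPP) we look for a minimum-cost path from an origin $o$ to a destination $d$ in a directed graph $G=(V,A)$, with $n=|V|$ and $m=|A|$. If costs are nonnegative, removing a cycle from a path never increases its cost. Hence, nothing is lost by requiring the path to be *elementary*, that is, without repeated nodes.

This is no longer true in many variants of SPP. With time windows, the problem has pseudo-polynomial algorithms when nodes may be repeated [4], and is strongly NP-hard when they may not [6]. Optimal routes of hybrid and electric vehicles may contain cycles that charge the battery [5, 8]. For some nonlinear objectives, such as the cost-to-time ratio, the best elementary path cannot be approximated within any constant factor, unless P = NP [9].

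We consider the Bounded Acceleration SPP (BASP), introduced by Ardizzoni, Consolini, Laurini and Locatelli [1, 2] to route automated guided vehicles (AGVs). In [1] they prove that BASP is NP-hard and give a pseudo-polynomial algorithm for integer data. They also give an approximation algorithm whose running time is polynomial in the size and the numerical data of the instance and in the inverse of the error. Both algorithms allow repeated nodes. Proposition 5.4 of [1], the result closest to ours, shows that repetitions are useless if all arcs have the same acceleration and deceleration bounds. This assumption does not hold in the industrial scenarios of [1], where the bounds vary by a factor of two.

This suggests two questions that, to our knowledge, have not been considered. How much time can a vehicle save by driving in loops? If loops are forbidden, how well can the best route be approximated? We show that the two questions have the same answer.

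Let $S$ be the set of pairs (acceleration bound, deceleration bound) that the arcs may have. Let $\Gamma(S)$ be the worst-case ratio between the optimal times without and with loops. We prove the following.

- If $S$ is a product of two compact intervals of positive numbers, $\Gamma(S)$ is obtained by solving a quadratic equation (Theorem 4.1). If both bounds vary by a factor $\rho$, then
$$\Gamma(S)=\frac{\rho}{\sqrt{2\rho-1}}.$$
- For every set $S$ of rational pairs, the fastest elementary path can be approximated in polynomial time within any factor larger than $\Gamma(S)$. Unless P = NP, it cannot be approximated within any smaller factor (Theorems 5.1 and 6.1).
- We have $\Gamma(S)=1$ if and only if $S$ consists of one pair. Hence, any two distinct rational pairs rule out a polynomial-time approximation scheme, unless P = NP.

The paper is organized as follows. Section 2 describes the problem. Section 3 replaces loops with speed jumps, which is the tool behind all our results. Section 4 computes the price of forbidding loops. Section 5 proves the hardness result, and Sect. 6 presents the matching algorithm. One technical proof is deferred to the Appendix.

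## 2 Problem description and motivation

We assume that $o\ne d$ and that $d$ is reachable from $o$. Four positive values are associated to each arc $e\in A$:

- the length $\ell_e$;
- the speed limit $v_e^{\max}$, whose square we denote by $w_e^{\max}$;
- the maximum acceleration $a_e$ and the maximum deceleration $b_e$ (in the notation of [1], $a^{\max}$ and $-a^{\min}$).

We call $(a_e,b_e)$ the *pair* of arc $e$. A *path* may repeat nodes and arcs. For a path $P$ from $o$ to $d$, let $T(P)$ be the minimum time needed to travel along $P$ with zero initial and final speed (see Sect. 3). We set
$$T^*=\min_P T(P),\qquad T^{\rm el}=\min_{P\text{ elementary}}T(P).$$
The first problem is BASP, and we call the second one *Elementary BASP* (EBASP). The first minimum is attained, since each traversal of an arc $e$ takes at least $\ell_e/v_e^{\max}>0$.

Given a nonempty set $S\subseteq(0,\infty)^2$, an *$S$-instance* is an instance whose pairs all belong to $S$. The graph, the lengths and the speed limits are arbitrary. The *price of forbidding loops* is
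$$\Gamma(S)=\sup\left\{T^{\rm el}/T^*\ :\ S\text{-instances}\right\}\in[1,+\infty].$$

In a warehouse, $S$ lists the available kinds of track, as determined, for instance, by flooring and ramps. An operator may wish to forbid loops, since a circling AGV occupies the same junction several times. Then $\Gamma(S)$ bounds the cost of this rule over all layouts.

To see how loops help, consider an arc $(o,d)$ of length $3$ with pair $(1,1)$. Attach to both $o$ and $d$ a cycle of length $1/4$ with pair $(2,2)$, and let all speed limits be $2$. The elementary path takes time $2\sqrt3$. Alternatively, the vehicle can reach speed $1$ along the first cycle in time $1/2$, cross the arc in time $2$, and stop along the second cycle in time $1/2$. The total is $3$, so the ratio is at least $2/\sqrt3$. We will see that no instance with these pairs has a larger ratio.

**Remark 2.1** Suppose that both bounds vary by a factor at most $\rho$. Dividing all speeds by $\sqrt\rho$ makes any motion feasible for the instance in which every arc has the smallest bounds. Then [1, Proposition 5.4] gives $\Gamma(S)\le\sqrt\rho$. This estimate has the wrong order as $\rho\to1$: the true loss is quadratic in $\rho-1$.

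**Remark 2.2** Traveling times do not change if we reverse all arcs, exchange $o$ with $d$, and exchange $a_e$ with $b_e$ on each arc. Thus, exchanging the two coordinates of $S$ does not change $\Gamma(S)$.

## 3 Traveling times along paths with speed jumps

Let $P=(e_1,\dots,e_k)$ be a path from $o$ to $d$. A *profile* $w$ along $P$ consists of squared speed functions $w_j:[0,\ell_{e_j}]\to\mathbb R$, for $j=1,\dots,k$. Each of them is continuous and piecewise affine, has finitely many zeros, and satisfies
$$0\le w_j\le w_{e_j}^{\max},\qquad -2b_{e_j}\le w_j'\le 2a_{e_j}. \tag{1}$$
The entry and exit speeds of the $j$-th arc are $x_j=\sqrt{w_j(0)}$ and $y_j=\sqrt{w_j(\ell_{e_j})}$. The time spent on it is
$$\tau_j=\int_0^{\ell_{e_j}}\frac{ds}{\sqrt{w_j(s)}}.$$
We set $y_0=x_{k+1}=0$. The profile is *feasible* if $y_j=x_{j+1}$ for $j=0,\dots,k$, and $T(P)$ is the minimum of $\sum_j\tau_j$ over feasible profiles.

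It is known (see [1, Sect. 3] and [3]) that this minimum is attained by the profile $W_j=\min\{F_j,B_j\}$, where
$$\begin{aligned}F_j(s)&=\min\{w_{e_j}^{\max},\ F_{j-1}(\ell_{e_{j-1}})+2a_{e_j}s\},\\ B_j(s)&=\min\{w_{e_j}^{\max},\ B_{j+1}(0)+2b_{e_j}(\ell_{e_j}-s)\},\end{aligned}\tag{2}$$
and the terms involving $F_0$ and $B_{k+1}$ are zero. Therefore, $P$ splits into finitely many intervals, each contained in some arc $e$, of three kinds: *accelerating* ($W'=2a_e$), *braking* ($W'=-2b_e$) and *cruising* ($W=w_e^{\max}$).

**Lemma 3.1** *A braking interval of $W$ is never immediately followed by an accelerating one.*

*Proof* Otherwise, let $\bar w$ be the value of $W$ at the common endpoint. On both intervals $W$ takes values larger than $\bar w$, so both squared speed limits exceed $\bar w$. For small $\delta>0$, replacing $W$ with $\max\{W,\bar w+\delta\}$ on the two intervals gives a faster feasible profile, which is a contradiction. □

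Now we allow the speed to jump at the nodes. Let $\bar a=\max_{e\in A}a_e$ and $\bar b=\max_{e\in A}b_e$. A jump from speed $y$ to speed $x$ costs
$$J(y,x)=\frac{(x-y)^+}{\bar a}+\frac{(y-x)^+}{\bar b},$$
where $z^+=\max\{z,0\}$. A *relaxed solution* $(P,w)$ is a path from $o$ to $d$ with a profile that need not be feasible. Its cost is
$$R(P,w)=\sum_{j=1}^k\tau_j+\sum_{j=0}^kJ(y_j,x_{j+1}).$$
Function $J$ satisfies the triangle inequality. By (1), an affine piece of a profile that leads from speed $y$ to speed $x$ takes time at least $J(y,x)$. It follows that
$$\text{any part of a relaxed solution leading from speed }y\text{ to speed }x\text{ costs at least }J(y,x). \tag{3}$$

The next two lemmas show that loops and jumps are interchangeable. The first one rests on the lower bound for the duration of a cycle used in the proof of [1, Proposition 5.4].

**Lemma 3.2** *By deleting closed sub-paths, any relaxed solution can be turned into a relaxed solution along an elementary path, without increasing its cost.*

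*Proof* Let $e_i,\dots,e_j$ be a closed sub-path. Delete it and keep the profile on the other arcs. This removes the times of these arcs and the jumps at their endpoints, and adds a single jump of cost $J(y_{i-1},x_{j+1})$. By (3), the cost does not increase. Repeat until the path is elementary. □

A *necklace* is an instance made of an elementary path from $o$ to $d$, called the *spine*, with at most one *loop* attached to each of its nodes. A loop at $i$ is a cycle $i\to i'\to i$ through a new node, whose two arcs have the same data. The spine is the only elementary path from $o$ to $d$. The *full path* follows the spine and goes once around each loop.

**Lemma 3.3** *Let $(P,w)$ be a relaxed solution of an $S$-instance, with $P$ elementary. Then there is a necklace $S$-instance with spine $P$ whose full path $Q$ satisfies $T(Q)\le R(P,w)$. In particular,*
$$T(P)\le\Gamma(S)\,R(P,w). \tag{4}$$

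*Proof* At each node where the speed jumps from $y$ to $x\neq y$, attach a loop with speed limit $\max\{x,y\}$. If $x>y$, give it total length $(x^2-y^2)/(2\bar a)$ and the pair of an arc with $a_e=\bar a$. If $x<y$, give it total length $(y^2-x^2)/(2\bar b)$ and the pair of an arc with $b_e=\bar b$. At full acceleration or deceleration, the loop changes the speed from $y$ to $x$ in time $J(y,x)$. This gives a feasible profile along $Q$ of duration $R(P,w)$. Inequality (4) follows from the definition of $\Gamma(S)$, applied to the necklace. □

## 4 The price of forbidding loops

In this section we compute $\Gamma(S)$ for
$$S=[a_0,a_1]\times[b_0,b_1],\qquad 0<a_0\le a_1,\quad 0<b_0\le b_1.$$
Set $\alpha=1-a_0/a_1$ and $\beta=1-b_0/b_1$. By Remark 2.2, we may assume that $\alpha\ge\beta$. We define $\kappa\in[0,1]$ and $\lambda$ by
$$(a_0+b_1)\kappa^2=b_1\alpha^2+a_0\lambda^2,\qquad \lambda=\left(\frac{b_1}{b_0}-1\right)(1-\kappa). \tag{5}$$

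To see that (5) has a unique solution, substitute $\lambda$ and write the first equation as
$$b_1(\kappa^2-\alpha^2)+a_0(\kappa^2-\lambda^2)=0.$$
The left-hand side is strictly increasing in $\kappa\in[0,1]$. We have $\lambda=\kappa$ for $\kappa=\beta$, and $\lambda\le\kappa$ for $\kappa\ge\beta$. Thus, the left-hand side is nonpositive at $\beta$ and nonnegative at $\alpha$. The solution therefore exists, is unique, and satisfies
$$\beta\le\kappa\le\alpha<1,\qquad 0\le\lambda\le\kappa. \tag{6}$$
We set $c=\sqrt{1-\kappa^2}$, and we will show that $\Gamma(S)=1/c$.

### 4.1 Upper bound

We compare two vehicles along the same path. The first one has the optimal feasible speed $u$, while the second one has speed $v$ and may jump. A single jump can give an advantage over many arcs, so the comparison cannot be made arc by arc. As in the classical method of verification functions in optimal control, we record the advantage in a potential depending on $(u,v)$. The following lemma is proved in Appendix A.

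**Lemma 4.1** *There are continuous functions $\Phi^+,\Phi^-:[0,\infty)^2\to\mathbb R$, vanishing at the origin, with the following properties.*

*(i) $\Phi^-(u,v)\le\Phi^+(u,v)$, with equality if $v\le u$.*

*(ii) For both functions, $\Phi(u,x)-\Phi(u,y)\le (x-y)^+/a_1+(y-x)^+/b_1$.*

*(iii) Let $(a,b)\in S$. Let $u,v\ge 0$ be functions on $[s_0,s_1]$, positive in the interior, such that $u^2$ and $v^2$ are affine and $-b\le vv'\le a$. Then*
$$\Phi(u(s_1),v(s_1))-\Phi(u(s_0),v(s_0))\le\int_{s_0}^{s_1}\left(\frac1v-\frac cu\right)ds$$
*holds for $\Phi=\Phi^+$ if $uu'=a$, for $\Phi=\Phi^-$ if $uu'=-b$, and for both functions if $v\le u$ on the whole interval.*

**Proposition 4.1** *Every relaxed solution $(P,w)$ of an $S$-instance satisfies $c\,T(P)\le R(P,w)$.*

*Proof* Let $u=\sqrt W$, where $W$ is the optimal feasible profile along $P$, and let $v=\sqrt w$. Refine the accelerating, braking and cruising intervals of $W$, so that on each of them both $W$ and $w$ are affine and positive in the interior.

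Assign $\Phi^-$ to the braking intervals and $\Phi^+$ to the others. On a cruising interval $u$ is the speed limit, so $v\le u$. Hence, the inequality in (iii) holds on every interval for the function assigned to it.

Consider a point between two consecutive intervals, to which $\Phi_L$ and $\Phi_R$ are assigned, respectively. Here $u$ is continuous, while $v$ passes from some $y$ to some $x$, with $x=y$ unless the point is a node. We claim that
$$\Phi_R(u,x)\le\Phi_L(u,x).$$
If $\Phi_L=\Phi^+$, this follows from (i). If $\Phi_L=\Phi^-$, then by Lemma 3.1 the next interval is braking or cruising. In the first case $\Phi_R=\Phi_L$. In the second case $x\le u$, and equality holds by (i). This proves the claim.

Since $\bar a\le a_1$ and $\bar b\le b_1$, the claim and (ii) give
$$\Phi_R(u,x)-\Phi_L(u,y)\le J(y,x).$$
At the two ends of the path $u=0$. There, (ii) gives $\Phi(0,x_1)\le J(0,x_1)$ and $-\Phi(0,y_k)\le J(y_k,0)$ for both functions.

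Now sum the inequalities for all intervals, all intermediate points and the two ends. The left-hand sides cancel, and we obtain
$$0\le\sum_{j=1}^k\tau_j-c\,T(P)+\sum_{j=0}^kJ(y_j,x_{j+1})=R(P,w)-c\,T(P).$$
□

### 4.2 Tightness

**Proposition 4.2** *There is a necklace, whose pairs are corners of the rectangle $S$, with $T^*\le c\,T^{\rm el}$.*

*Proof* If $\alpha=0$, then $c=1$ and a single arc suffices. Otherwise $\kappa>0$ by (5), and we set $\eta=\lambda/\kappa\in[0,1]$.

All speed limits are equal to $1$. The spine consists of an arc with pair $(a_0,b_1)$ followed by an arc with pair $(a_0,b_0)$. Their lengths are
$$\ell_1=\frac{c^2}{2a_0}+\frac{c^2(1-\eta^2)}{2b_1},\qquad \ell_2=\frac{c^2\eta^2}{2b_0}.$$
We attach to $o$ a loop of total length $\alpha^2/(2a_1)$, and to $d$ a loop of total length $\lambda^2/(2b_1)$, both with pair $(a_1,b_1)$. If $\lambda=0$, the second arc and the second loop are omitted.

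Along the spine, the optimal profile accelerates from $0$ to $c$ and brakes to $c\eta$ on the first arc. Then it brakes to $0$ on the second arc. Thus, $T^{\rm el}=cK$, where
$$K=\frac1{a_0}+\frac{1-\eta}{b_1}+\frac\eta{b_0}=\frac1{a_0}+\frac1{b_1}+\frac{\eta\beta}{b_0}.$$

Along the full path we proceed as follows, always at the maximum rate:

- on the first loop, we accelerate from $0$ to $\alpha$;
- on the first arc, we accelerate to $1$ and then brake to $\eta$;
- on the second arc, we brake to $\lambda$;
- on the second loop, we brake to $0$.

These phases have the right lengths, since $\eta^2-\lambda^2=c^2\eta^2$ and, by (5),
$$\frac{1-\alpha^2}{2a_0}+\frac{1-\eta^2}{2b_1}-\ell_1=\frac{\kappa^2-\alpha^2}{2a_0}+\frac{\kappa^2-\lambda^2}{2b_1}=0.$$
Therefore,
$$T^*\le\frac\alpha{a_1}+\frac{1-\alpha}{a_0}+\frac{1-\eta}{b_1}+\frac{\eta-\lambda}{b_0}+\frac\lambda{b_1}=K-\frac{\alpha^2}{a_0}-\frac{\lambda\beta}{b_0}.$$
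The second equation in (5) can be written as $\lambda/b_1=\beta(1-\kappa)/b_0$. Together with the first one, it gives
$$\kappa^2K=\frac{\alpha^2}{a_0}+\frac{\lambda^2}{b_1}+\frac{\kappa\lambda\beta}{b_0}=\frac{\alpha^2}{a_0}+\frac{\lambda\beta}{b_0}.$$
Hence, $T^*\le(1-\kappa^2)K=c\,T^{\rm el}$. □

We can now state the main result of this section.

**Theorem 4.1** *Let $S=[a_0,a_1]\times[b_0,b_1]$ with $a_1/a_0\ge b_1/b_0$, and let $\kappa\in[0,1]$ solve (5). Then*
$$\Gamma(S)=\frac1{\sqrt{1-\kappa^2}},$$
*and this ratio is attained by an instance whose pairs are corners of $S$. If $a_1/a_0<b_1/b_0$, the same holds with the two intervals exchanged.*

*Proof* Apply Lemma 3.2 to an optimal solution of BASP. We obtain a relaxed solution $(P,w)$ with $P$ elementary and $R(P,w)\le T^*$. By Proposition 4.1, $T^{\rm el}\le T(P)\le T^*/c$. By Proposition 4.2, the bound is attained. The last statement follows from Remark 2.2. □

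**Corollary 4.1** *Let $S\subseteq(0,\infty)^2$ be nonempty, and let $\rho\ge1$.*

*(i) If $S\subseteq[a,\rho a]\times[b,\rho b]$, then $\Gamma(S)\le\rho/\sqrt{2\rho-1}$. Equality holds if $S$ contains $(a,b)$ and $(\rho a,\rho b)$.*

*(ii) $\Gamma(S)=1$ if and only if $S$ consists of a single pair.*

*Proof* For the rectangle in (i), the solution of (5) is $\kappa=\lambda=\alpha=\beta=1-1/\rho$, which gives the bound. If $\rho>1$, then $\eta=1$ in the proof of Proposition 4.2. Neither motion brakes on the first arc, so that arc can be given the pair $(a,b)$. This proves the equality.

In (ii), sufficiency is the case $\rho=1$ of (i). Conversely, by Remark 2.2, we may assume that $S$ contains $(a,b)$ and $(a',b')$ with $a<a'$. Consider the necklace of Proposition 4.2 for the rectangle $[a,a']\times\{b\}$, for which $\kappa>0$ and $\lambda=0$. It has one spine arc, with pair $(a,b)$, and one loop, on which the vehicle does not brake. Giving this loop the pair $(a',b')$ shows that $\Gamma(S)>1$. □

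Part (ii) is a converse of [1, Proposition 5.4]. Part (i) shows that the latter result is robust: if the bounds vary by 10%, forbidding loops costs less than 0.42%. The scenarios of [1, Sect. 6] use the pairs $(0.14,0.09)$ and $(0.28,0.18)$, in m s$^{-2}$. Over all layouts with these pairs, the price is exactly $2/\sqrt3\approx1.155$.

## 5 Complexity results

In this section $S$ is any nonempty set of pairs of positive rationals, and $r$ is a constant with $1\le r<\Gamma(S)$. We show that an instance in which loops save more than a factor $r$ can be turned into a hardness proof for factor $r$.

We use the following result of Karger, Motwani and Ramkumar [7]: *unless P = NP, for no constant $\delta>0$ is there a polynomial-time algorithm that finds, in every undirected graph, an elementary path with at least $\delta$ times as many edges as a longest one.* The same result is used in [9] for a different elementary path problem.

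**Lemma 5.1** *There is a necklace $S$-instance with rational data whose spine $P$ and full path $Q$ satisfy $T(P)>r\,T(Q)$.*

*Proof* Take an $S$-instance with $T^{\rm el}>rT^*$, and apply Lemmas 3.2 and 3.3 to an optimal solution of BASP. The resulting necklace satisfies
$$T(P)\ge T^{\rm el}>rT^*\ge r\,T(Q).$$

Now make all lengths and speed limits rational, multiplying each of them by a factor in $[1,1+\xi]$ and treating the two arcs of each loop alike. A feasible profile of the old instance becomes feasible for the new one if we stretch it along each arc. A feasible profile of the new instance becomes feasible for the old one if we compress it and divide all speeds by $1+\xi$. In both directions the time grows by a factor at most $1+\xi$. Hence, the strict inequality is preserved for small $\xi>0$. □

We fix this necklace. Let $i_1,\dots,i_t$ be the nodes with a loop, and let $L_1,\dots,L_t$ be the total lengths of the loops. Given $z\in[0,\infty)^t$, let $P(z)$ be obtained from $P$ by inserting at each $i_j$ a stretch of length $z_jL_j$, with the speed limit and the pair of the $j$-th loop. The way in which a stretch is divided into arcs does not affect traveling times. In particular, $T(P(1,\dots,1))=T(Q)$.

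**Lemma 5.2** *There is $\delta>0$ such that $T(P(z))>r\,T(Q)$ for all $z\in[0,\delta]^t$.*

*Proof* Take a feasible profile along $P(z)$, with $z\in[0,\delta]^t$, and let $w$ be its restriction to the arcs of $P$. By (1),
$$\sum_j|x_{j+1}^2-y_j^2|\le\Delta:=2\delta\max\{\bar a,\bar b\}(L_1+\dots+L_t).$$
Induction on $j$ in (2) gives
$$w_j\le F_j+\sum_{i<j}|x_{i+1}^2-y_i^2|\le F_j+\Delta.$$
In the same way, $w_j\le B_j+\Delta$. Thus $w\le W+\Delta$, and
$$T(P(z))\ge\sum_j\int_0^{\ell_{e_j}}\frac{ds}{\sqrt{W_j(s)+\Delta}}.$$
By monotone convergence, the right-hand side tends to $T(P)>r\,T(Q)$ as $\delta\to0$. □

An instance is *two-way* if each arc has a reverse arc with the same data.

**Theorem 5.1** *Let $S$ be a nonempty set of pairs of positive rationals, and let $1\le r<\Gamma(S)$. Unless P = NP, there is no polynomial-time $r$-approximation algorithm for EBASP on $S$-instances, even on two-way ones.*

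*Proof* Assume that such an algorithm exists. The necklace and $\delta$ depend only on $S$ and $r$. Let $H$ be an undirected graph with $\nu$ nodes, whose longest elementary path has $k^*\ge1$ edges. For each $k\in\{1,\dots,\nu-1\}$, we build an instance $I_k$ from the spine $P$ as follows.

- We split each $i_j$ into two nodes $i_j^-$ and $i_j^+$. The spine enters $i_j^-$ and leaves from $i_j^+$. If $i_j=o$, the origin is $i_j^-$. If $i_j=d$, the destination is $i_j^+$.
- For each $j$ we add a new copy $H_j$ of $H$, and we join both $i_j^-$ and $i_j^+$ to all its nodes.
- Each of these edges, and each edge of $H_j$, becomes two opposite arcs of length $L_j/(k+2)$, with the speed limit and the pair of the $j$-th loop.
- We add the reverse of each arc of the spine, with the same data.

This is a two-way $S$-instance of polynomial size. It is a chain of blocks, and consecutive blocks share a single node. Therefore, an elementary path from the origin to the destination traverses the arcs of the spine forward, and crosses each $H_j$ along an elementary path with $k_j\ge0$ edges. Its traveling time is $T(P(z))$, where
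$$z_j=\frac{k_j+2}{k+2}.$$

For $k=k^*$, choosing a longest path in each copy shows that $T^{\rm el}\le T(Q)$. Hence, on $I_{k^*}$ the algorithm returns a path with traveling time at most $r\,T(Q)$. By Lemma 5.2, this path has $k_j+2>\delta(k^*+2)$ for some $j$.

Now run the algorithm on every $I_k$. Among the paths of $H$ obtained in this way and a single edge of $H$, return the longest. Its number of edges is at least
$$\max\{1,k_j\}\ge\frac{k_j+2}{3}>\frac{\delta}{3}\,k^*.$$
By [7], this implies P = NP. □

**Remark 5.1** Multiplying all lengths by $M^2$ and all speed limits by $M$ multiplies all traveling times by $M$. Take $M$ equal to a suitable constant multiple of $k+2$. If the pairs in $S$ are integer, all data of $I_k$ then become polynomially bounded integers. Thus, Theorem 5.1 also excludes pseudo-polynomial algorithms, whereas BASP is solved exactly by one [1, Proposition 4.2].

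**Remark 5.2** Allowing each node to be visited a fixed number $k$ of times does not reduce the price $\Gamma(S)$. Indeed, divide the lengths of all loops of the necklace by an integer $M\ge k/\delta$. Going $M$ times around each loop still takes time $T(Q)$. By Lemma 5.2, every path with at most $k$ visits per node takes more than $r\,T(Q)$.

## 6 Approximation algorithm

In view of (4), it is enough to find a relaxed solution of cost at most $(1+\epsilon)T^*$ and to delete its cycles. As in [1, Sect. 5], we apply Dijkstra's algorithm to an extended graph, whose nodes combine a node of $G$ with a discretized speed. The difficulty in [1] is that rounded speeds may be incompatible along an arc. Here the mismatch is absorbed by a jump, and the size of the extended graph does not depend on the numerical data.

We assume that the data and $\epsilon\in(0,1)$ are rational. Let $\sigma=1/\bar a+1/\bar b$. By (3),
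$$\text{a relaxed solution that reaches speed }z\text{ costs at least }\sigma z. \tag{7}$$
To choose the discretization step we need a rough estimate of the cost. Let $U$ be the value of SPP with arc costs
$$\pi_e=\min_{0<z\le v_e^{\max}}\left(\frac{\ell_e}z+\sigma z\right).$$
The minimum is attained at $z_e=\min\{v_e^{\max},\sqrt{\ell_e/\sigma}\}$.

**Lemma 6.1** *There is a relaxed solution $(P^\circ,w^\circ)$, with $P^\circ$ elementary, whose cost $R^\circ$ satisfies*
$$U/n\le R^\circ\le\min\{T^*,U\}.$$

*Proof* Take an elementary path of value $U$, and travel each of its arcs $e$ at constant speed $z_e$. Since $J(y,x)\le J(y,0)+J(0,x)$, this relaxed solution costs at most $U$. Lemma 3.2 gives a relaxed solution along an elementary path of cost at most $T^*$. Let $(P^\circ,w^\circ)$ be the cheaper of the two.

If $z$ is its top speed on arc $e_j$, then by (7)
$$\pi_{e_j}\le\ell_{e_j}/z+\sigma z\le\tau_j+R^\circ.$$
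Summing over at most $n-1$ arcs, we obtain $U\le nR^\circ$. □

Compute a rational $\hat U\in[U,2U]$, and set
$$M=\left\lceil\frac{4n^2}\epsilon\right\rceil,\qquad h=\frac{\hat U}{\sigma M},\qquad\Omega=\{0,h,2h,\dots,Mh\}.$$
By (7) and Lemma 6.1, no speed of $w^\circ$ exceeds $Mh$. Moreover,
$$2n\sigma h\le\epsilon R^\circ. \tag{8}$$

For an arc $e$ and speeds $\omega,\omega'\in\Omega$, let
$$w_e(s;\omega,\omega')=\min\{w_e^{\max},\ \omega^2+2a_es,\ \omega'^2+2b_e(\ell_e-s)\}.$$
This function satisfies (1). Its entry speed $\hat x$ is at most $\omega$, and its exit speed $\hat y$ is at most $\omega'$.

The extended graph $G'$ has node set $V\times\Omega$, plus a source and a sink. For each $e=(i,j)\in A$ and all $\omega,\omega'\in\Omega$, it has an *inner* arc from $(i,\omega)$ to $(j,\omega')$ of cost
$$\frac{\omega-\hat x}{\bar b}+\int_0^{\ell_e}\frac{ds}{\sqrt{w_e(s;\omega,\omega')}}+\frac{\omega'-\hat y}{\bar a}. \tag{9}$$
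The source is joined to each $(o,\omega)$ at cost $\omega/\bar a$. Each $(d,\omega)$ is joined to the sink at cost $\omega/\bar b$.

**Lemma 6.2**

*(i) Each path of cost $C$ from the source to the sink of $G'$ defines a relaxed solution of cost at most $C$.*

*(ii) There is such a path with at most $n-1$ inner arcs and cost at most $R^\circ+n\sigma h$.*

*Proof* For (i), use the functions $w_e(\cdot\,;\omega,\omega')$ as the profile. At a node with discretized speed $\omega$, the profile jumps from some $\hat y\le\omega$ to some $\hat x\le\omega$, where $\hat y=0$ at the start and $\hat x=0$ at the end. The amount charged in $G'$ at this node is
$$J(\hat y,\omega)+J(\omega,\hat x)\ge J(\hat y,\hat x).$$

For (ii), let $P^\circ=(e_1,\dots,e_k)$, and let $x_j,y_j$ be the entry and exit speeds of $w^\circ$. For $j=0,\dots,k$, assign to the $j$-th node of $P^\circ$ the smallest $\omega_j\in\Omega$ with $\omega_j\ge\max\{y_j,x_{j+1}\}$.

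By (1), we have $w_j^\circ\le w_{e_j}(\cdot\,;\omega_{j-1},\omega_j)$. Thus, the integral in (9) is at most $\tau_j$, and the new entry and exit speeds are at least $x_j$ and $y_j$. The amount charged at the $j$-th node is therefore at most
$$\frac{\omega_j-y_j}{\bar a}+\frac{\omega_j-x_{j+1}}{\bar b}\le J(y_j,x_{j+1})+\sigma h.$$
Since $k+1\le n$, the result follows by summation. □

The algorithm is the following.

1. Build $G'$, replacing each cost (9) with a rational upper estimate that exceeds it by at most $\sigma h$.
2. Find a shortest path from the source to the sink.
3. Take the corresponding path of $G$, delete closed sub-paths until it is elementary, and return it.

**Theorem 6.1** *Given an $S$-instance with rational data and a rational $\epsilon\in(0,1)$, the algorithm returns an elementary path $P$ such that*
$$T(P)\le(1+\epsilon)\,\Gamma(S)\,T^*\le(1+\epsilon)\,\Gamma(S)\,T^{\rm el}.$$
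*It performs $O(mn^4/\epsilon^2)$ arithmetic operations and approximate square roots. Its running time is polynomial in the binary size of the input and in $1/\epsilon$.*

*Proof* By Lemma 6.2(ii) and (8), the path found in Step 2 has estimated cost at most
$$R^\circ+2n\sigma h\le(1+\epsilon)R^\circ\le(1+\epsilon)T^*.$$
Its true cost is not larger. By Lemmas 6.2(i) and 3.2, the returned path $P$ has a profile $w$ with $R(P,w)\le(1+\epsilon)T^*$. The bound on $T(P)$ follows from (4).

Graph $G'$ has $O(nM)$ nodes and $O(mM^2)$ arcs. Hence, Dijkstra's algorithm needs $O(mM^2+nM\log(nM))=O(mn^4/\epsilon^2)$ operations. Each function $w_e(\cdot\,;\omega,\omega')$ has at most three affine pieces, with rational coefficients and breakpoints. Therefore, (9) is a sum of a bounded number of rational multiples of square roots of rationals, all of polynomial size. It can be estimated within $\sigma h$ in polynomial time. Finally, $\hat U$ is obtained by solving SPP after replacing each $\pi_e$ with a rational in $[\pi_e,2\pi_e]$. □

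The algorithm does not need to know $S$. Combining our results, we obtain an explicit threshold.

**Corollary 6.1** *Fix positive rationals $a_0\le a_1$ and $b_0\le b_1$, and let $\Gamma$ be the value in Theorem 4.1. Consider EBASP with rational data, acceleration bounds in $[a_0,a_1]$ and deceleration bounds in $[b_0,b_1]$. It has a polynomial-time $r$-approximation algorithm for every $r>\Gamma$ and, unless P = NP, for no $r<\Gamma$. If $a_1/a_0=b_1/b_0=\rho$, the threshold is $\rho/\sqrt{2\rho-1}$.*

*Proof* The algorithm is given by Theorem 6.1. For the lower bound, apply Theorem 5.1 to the set of corners of the rectangle, whose price is $\Gamma$ by Theorem 4.1. The last statement is Corollary 4.1(i). □

## 7 Conclusions

We studied the variant of BASP in which the vehicle may not visit a node twice. We computed the worst-case loss caused by this restriction when the acceleration and deceleration bounds range over given intervals. For every set of rational pairs of bounds, we proved that the worst-case loss is also the approximation threshold of the restricted problem, unless P = NP. In terms of worst-case guarantees, one therefore cannot improve on planning with speed jumps and then discarding them.

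We have not determined whether the factor $\Gamma(S)$ itself, without $\epsilon$, can be achieved in polynomial time. Moreover, the graphs in our reduction are not planar in general, so better factors may be possible for planar layouts.

## Appendix

### A Proof of Lemma 4.1

Set
$$c_0=\sqrt{1-\alpha^2},\qquad p=\sqrt{c^2+\lambda^2},\qquad q=c/p,\qquad\mu=\sqrt{b_1c_0^2+a_0}.$$
By (6), we have $c\le p\le1$ and $0<c_0\le c\le q\le1$. By (5),
$$\mu^2=b_1c^2+a_0p^2. \tag{10}$$
For $0\le u\le v$ and $\theta\ge0$, let
$$D=\sqrt{v^2-u^2},\qquad N=\sqrt{b_1u^2+a_0v^2},\qquad\Psi_\theta=v-cu-\theta D.$$
We define the two functions on five sectors of the quadrant.

| Sector | Range | Definition |
|---|---|---|
| I | $0\le u\le c_0v$ | $\Phi^+=\Psi_\alpha/a_0$ |
| II | $c_0v\le u\le qv$ | $\Phi^+=(\mu N-b_1cu-a_0v)/(a_0b_1)$ |
| III | $0\le u\le cv$ | $\Phi^-=-\Psi_\beta/b_0$ |
| IV | $cv\le u\le qv$ | $\Phi^-=-\Psi_\lambda/b_1$ |
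| V | $u\ge qv$ | $\Phi^+=\Phi^-=-(1-p)v/b_1$ |

**Continuity.** On the ray $u=c_0v$ we have $D=\alpha v$ and $N=\mu v$. Formulas I and II both give $c_0(c_0-c)v/a_0$.

On the ray $u=cv$ we have $D=\kappa v$. Formulas III and IV give $-\kappa(\kappa-\beta)v/b_0$ and $-\kappa(\kappa-\lambda)v/b_1$. These agree, since
$$\frac{b_1}{b_0}(\kappa-\beta)=1-\frac{b_1}{b_0}(1-\kappa)=\kappa-\lambda.$$

On the ray $u=qv$ we have $D=\lambda v/p$ and, by (10), $N=\mu v/p$. Using (10) and $c^2+\lambda^2=p^2$, formulas II and IV both give $-(1-p)v/b_1$.

Thus, both functions are well defined and continuous, also when a sector reduces to a ray. Both vanish at the origin.

**Derivatives.** In sectors I, III and IV we have, respectively,
$$D\ge\alpha v,\qquad D\ge\kappa v\ge\beta v,\qquad D\ge\lambda v/p. \tag{11}$$
Hence, away from the origin, $D>0$ wherever it appears with a nonzero coefficient, and each formula is smooth on its sector. Terms with a zero coefficient are understood to be absent. We have
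$$\partial_u\Psi_\theta=-c+\frac{\theta u}D,\qquad\partial_v\Psi_\theta=1-\frac{\theta v}D,\qquad\frac{\partial_u\Psi_\theta}u+\frac{\partial_v\Psi_\theta}v=\frac1v-\frac cu. \tag{12}$$
From (11) and $D\le v$ we obtain the following bounds.

- In I, $\alpha\le\alpha v/D\le1$ and $\alpha u/D\le c_0\le c$. Thus, $\partial_u\Phi^+\le0$ and $0\le\partial_v\Phi^+\le(1-\alpha)/a_0=1/a_1$.
- In III, $\beta\le\beta v/D\le1$ and $\beta u/D\le c$. Thus, $\partial_u\Phi^-\ge0$ and $-1/b_1=-(1-\beta)/b_0\le\partial_v\Phi^-\le0$.
- In IV, $0\le\lambda v/D\le p\le1$ and $\lambda u/D\le pq=c$. Thus, $\partial_u\Phi^-\ge0$ and $-1/b_1\le\partial_v\Phi^-\le0$.

In II,
$$\partial_u\Phi^+=\frac1{a_0}\left(\frac{\mu u}N-c\right),\qquad\partial_v\Phi^+=\frac1{b_1}\left(\frac{\mu v}N-1\right). \tag{13}$$
The quantity $\mu u/N$ increases with $u/v$ and equals $c$ at $u/v=q$. Moreover, $N\ge\mu v$. Thus, $\partial_u\Phi^+\le0$ and $-1/b_1\le\partial_v\Phi^+\le0$.

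In V, $\partial_u\Phi^\pm=0$ and $-1/b_1\le\partial_v\Phi^\pm\le0$.

**Properties (i) and (ii).** For fixed $v$, function $\Phi^+$ is nonincreasing in $u$, and $\Phi^-$ is nondecreasing in $u$. They coincide for $u\ge qv$, and $q\le1$. This proves (i). Property (ii) holds because $-1/b_1\le\partial_v\Phi^\pm\le1/a_1$ in every sector.

**Property (iii).** The ratio $u^2/v^2$ of two positive affine functions is monotone. Hence, $(s_0,s_1)$ splits into finitely many intervals, on each of which $(u,v)$ stays in one sector of the function considered. The potentials are continuous, and $1/u$ and $1/v$ are integrable. It is therefore enough to prove that, in each sector,
$$\frac{d\Phi}{ds}\le g:=\frac1v-\frac cu.$$
Note that $g\le0$ if $u\le cv$, and $g\ge0$ if $u\ge cv$.

In sector V we have $c/u\le p/v$ and $vv'\ge-b_1$. Whatever the value of $u'$,
$$\frac{d\Phi^\pm}{ds}\le\frac{1-p}v\le g.$$
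In particular, this settles the case $v\le u$.

Let $uu'=a$. In sector I we have $\partial_v\Phi^+\ge0$, $vv'\le a$ and $g\le0$. By (12) and $a\ge a_0$,
$$\frac{d\Phi^+}{ds}\le a\left(\frac{\partial_u\Phi^+}u+\frac{\partial_v\Phi^+}v\right)=\frac a{a_0}\,g\le g.$$
In sector II both partial derivatives are nonpositive, while $uu'\ge a_0$ and $vv'\ge-b_1$. By (13),
$$\frac{d\Phi^+}{ds}\le a_0\frac{\partial_u\Phi^+}u-b_1\frac{\partial_v\Phi^+}v=g.$$

Finally, let $uu'=-b$. In sectors III and IV we have $\partial_v\Phi^-\le0$ and $vv'\ge-b$, so that
$$\frac{d\Phi^-}{ds}\le-b\left(\frac{\partial_u\Phi^-}u+\frac{\partial_v\Phi^-}v\right).$$
By (12), the right-hand side equals $(b/b_0)g$ in III, where $g\le0$. It equals $(b/b_1)g$ in IV, where $g\ge0$. Since $b_0\le b\le b_1$, in both cases it is at most $g$. □
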